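# A SHORT PROOF OF BÖHM'S THEOREM ON OPTIMAL POLICY SETS OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the right-hand side of a linear program vary over the vectors for which an optimum exists, the matrix and the objective being fixed. Böhm's theorem states that the optimal policy set then has a closed graph, is lower hemicontinuous, and is continuous if one of its values is compact. The theorem is derived here, together with its known Lipschitz form, from one short exchange argument. Only the compactness of closed bounded sets in Euclidean space is required.

**1. Introduction.** Let an $m\times l$ matrix $A$ and a vector $c\in R^l$ be given. To each $b\in R^m$ there corresponds the program

$$P(b):\quad \text{Minimize } c\cdot x\quad\text{subject to}\quad Ax\geqq b,\quad x\geqq 0.$$

Write $\phi(b)$ for its feasible set, $\zeta(b)$ for its set of optimal solutions, and $B=\{b\mid \zeta(b)\neq\emptyset\}$. For $b\in B$ the optimal value is denoted by $\Pi(b)$. Böhm [1, Theorem 2] showed that on $B$ the correspondence $\zeta$ has a closed graph and is lower hemicontinuous, and that it is continuous if one of its values is compact. This note gives a short proof that starts from the definitions.

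The argument in [1] takes the continuity of $\Pi$ as known, applies it to a chain of auxiliary programs to obtain a continuous selection, and then interpolates. The usual approach today is to prove that $\zeta$ is Lipschitzian. One bounds the variation of $\Pi$, adjoins the constraint $c\cdot x\leqq\Pi(b)$, and applies the theorem of Hoffman [6] or that of Walkup and Wets [9]; see [4, § 7.2] for a recent instance. Much of the work then lies in the quoted theorem. Hoffman's bound, for example, is customarily proved by Farkas' lemma and a reduction to linearly independent rows. Explicit Lipschitz constants are given in [3], [7] and [8, Theorem 10.5].

Closest to this note are the proximity arguments of Cook, Gerards, Schrijver and Tardos [3] and their descendants in [5, § 6] and [2, § 6]. There the difference of two solutions is decomposed into sign-compatible elementary vectors, which can be transferred from one solution to the other. The idea of such a transfer, and that of applying it to a nearest optimal solution, are taken from these works. Normalizing a sequence of counterexamples is also a standard device.

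The simplification offered here is that a single limit direction supplies the vector to be transferred. No decomposition, basis, duality theorem or theorem of the alternative is needed, and nothing has to be known about $\Pi$ in advance. The statements proved are not claimed to be new, and the method gives no numerical value for the Lipschitz constant.

**2. Preliminaries.** The Euclidean norm is denoted by $|\cdot|$, and neighborhoods of points of $B$ are taken relative to $B$. As in [1], let $\hat A$ be $A$ with the $l\times l$ identity matrix placed below it, and let $\hat b$ be $b$ followed by $l$ zeros. Thus $\phi(b)=\{x\mid \hat Ax\geqq\hat b\}$. For $b\in B$ the set $\zeta(b)=\phi(b)\cap\{x\mid c\cdot x=\Pi(b)\}$ is nonempty and closed.

DEFINITION 1. $\zeta$ is *lower hemicontinuous* if, whenever an open set meets $\zeta(b)$, it meets $\zeta(d)$ for all $d$ in some neighborhood of $b$.

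DEFINITION 2. $\zeta$ is *upper hemicontinuous* if, whenever $b\in B$ and an open set contains $\zeta(b)$, it contains $\zeta(d)$ for all $d$ in some neighborhood of $b$. If both definitions are satisfied, $\zeta$ is *continuous*.

**3. Main results.** The following lemma does not involve the objective. It says that two feasible points which are much farther apart than their right-hand sides can be moved toward each other by opposite steps.

LEMMA. *There is a constant $K>0$, depending only on $A$, with the following property. If $x\in\phi(b)$, $y\in\phi(d)$ and $|y-x|>K|d-b|$, then some $v\in R^l$ satisfies*

$$x+v\in\phi(b),\qquad y-v\in\phi(d),\qquad |y-v-x|<|y-x|. \tag{1}$$

*Proof.* Otherwise there are, for every $n$, vectors $b^n,d^n$ and points $x^n\in\phi(b^n)$, $y^n\in\phi(d^n)$ with

$$r_n=|y^n-x^n|>n\,|d^n-b^n|$$

for which no $v$ satisfies (1). Pass to a subsequence along which $(y^n-x^n)/r_n$ converges to a unit vector $h$, and put $v^n=\tfrac12 r_nh$. The slack vectors $s^n=\hat Ax^n-\hat b^n$ and $t^n=\hat Ay^n-\hat d^n$ are nonnegative. Since $|d^n-b^n|/r_n\to0$,

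$$(t^n-s^n)/r_n\to\hat Ah .$$

Hence, for each row $j$, either $(\hat Av^n)_j=0$ for all $n$, or $(t^n_j-s^n_j)/(\hat Av^n)_j\to2$. In both cases $(\hat Av^n)_j$ lies, for large $n$, in the closed interval with endpoints $0$ and $t^n_j-s^n_j$. Both endpoints belong to $[-s^n_j,\,t^n_j]$. As there are finitely many rows, for large $n$

$$-s^n\leqq\hat Av^n\leqq t^n,$$

which says that $x^n+v^n\in\phi(b^n)$ and $y^n-v^n\in\phi(d^n)$. Moreover, $|y^n-v^n-x^n|/r_n\to|h-\tfrac12h|=\tfrac12$. So $v^n$ satisfies (1) for large $n$, a contradiction. Q.E.D.

THEOREM 1. *If $b,d\in B$ and $x\in\zeta(b)$, there is a $y\in\zeta(d)$ with $|y-x|\leqq K|d-b|$.*

*Proof.* Let $y$ be a point of $\zeta(d)$ nearest to $x$. If the inequality fails, take $v$ as in (1). Since $x$ is optimal and $x+v$ is feasible for $P(b)$, one has $c\cdot v\geqq0$. Then $y-v$ is feasible for $P(d)$ and costs no more than $y$. It therefore belongs to $\zeta(d)$, and it is nearer to $x$ than $y$ is, a contradiction. Q.E.D.

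THEOREM 2 (Böhm). *On $B$ the correspondence $\zeta$ is lower hemicontinuous and its graph is closed. If $\zeta(b^0)$ is compact for one $b^0\in B$, then $\zeta$ is continuous.*

*Proof.* Let an open set contain $x\in\zeta(b)$, and hence an open ball of radius $\varepsilon$ about $x$. By Theorem 1 this ball meets $\zeta(d)$ whenever $d\in B$ and $K|d-b|<\varepsilon$. This is lower hemicontinuity.

Let $x^n\in\zeta(b^n)$ and $(b^n,x^n)\to(b,x)\in R^m\times R^l$. Then $x\in\phi(b)$. For any $z\in\phi(b)$, Theorem 1 applied to the zero objective gives $z^n\in\phi(b^n)$ with $z^n\to z$. From $c\cdot x^n\leqq c\cdot z^n$ it follows that $c\cdot x\leqq c\cdot z$. Thus $x\in\zeta(b)$, and the graph is closed, even as a subset of $R^m\times R^l$.

Finally, let $\zeta(b^0)$ be compact and let $b\in B$. By Theorem 1 the closed set $\zeta(b)$ lies within distance $K|b-b^0|$ of $\zeta(b^0)$, so it is compact. An open set $U\supset\zeta(b)$ therefore contains, for some $\varepsilon>0$, all points at distance less than $\varepsilon$ from $\zeta(b)$. By Theorem 1 with $b$ and $d$ interchanged, $\zeta(d)\subset U$ whenever $d\in B$ and $K|d-b|<\varepsilon$. This is upper hemicontinuity. Q.E.D.

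The two other conclusions of [1] concerning $P(b)$ follow at once. The continuity of $\Pi$, on which the original proof rests, is now a consequence: Theorem 1 gives $|\Pi(d)-\Pi(b)|\leqq K|c|\,|d-b|$ for $b,d\in B$.

The other is the continuity of the policy function $f$ of [1], which assigns to $b\in B$ the point of $\phi(b)$ at which $(c\cdot x,x_1,\cdots,x_l)$ is lexicographically least. This point exists because a linear function bounded below on a nonempty polyhedron attains its minimum there [8], a fact that was not used above. Suppose that $|f(d)-f(b)|>K|d-b|$, and take $v$ as in (1) with $x=f(b)$ and $y=f(d)$. The vector $(c\cdot v,v_1,\cdots,v_l)$ is lexicographically nonnegative because $x+v\in\phi(b)$, and nonpositive because $y-v\in\phi(d)$. So $v=0$, contrary to the strict inequality in (1). Hence $f$ is Lipschitzian on $B$, with the same constant $K$.

*Remark.* The proofs of the lemma and of Theorems 1 and 2 make no special use of the constraints $x\geqq0$. They apply to any finite system of linear inequalities with a fixed matrix, and so to equations as well. With $c=0$ this covers the application in [1] to the core of a side payment game with finitely many players. The core is compact, and on the set of games for which it is nonempty it depends continuously on the characteristic function.
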